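\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}

\title{THORS Revisited: A Short Proof of the Bounds\\ on Misclassification Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main guarantee for THORS, the
cost-sensitive thresholding method of Tian and Zhang: with high probability, the
expected cost lies in an explicit interval determined by the validation errors.
The proof adds one atom to the uniform distribution and minimizes one convex
function. It quotes no concentration inequality. Unlike the original argument,
it allows the threshold to be selected from the data, and its failure
probability does not grow with the test set. The published finite-sample bounds
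follow with their exact constants, except for the one-sided bound with a single
test instance, which we show to be false.
\end{abstract}

\section{Introduction}

In many classification problems a missed positive costs much more than a false
alarm. A convenient remedy is to keep the learning algorithm and change only the
way its scores are turned into decisions. \citet{domingos1999metacost} does this
by relabeling the training set, \citet{elkan2001foundations} derives a threshold
from the cost matrix, and \citet{sheng2006thresholding} search for a threshold
empirically. \citet{tong2018neyman} control the type I error by thresholding at
an order statistic of prescribed rank. The THORS method of \citet{tian2018thors}
instead selects the order statistic with the least validation cost. Its main
guarantee is their Theorem~5, which bounds the expected cost on both sides and
underlies the sample size calculations in all their experiments. That theorem is
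our subject.

There are two existing routes to such a bound. The first is the original one. It
brackets each error rate between two order statistics, computes their
distributions and means, applies Hoeffding's inequality four times, and
multiplies over the test instances. These distributions are those of ranks fixed
in advance. THORS selects its ranks from the same scores, and the intermediate
result on which the argument rests then fails (Section~\ref{sec:noise}).

The second route controls all thresholds at once by the inequality of
\citet{dkw1956}, as in the recent work of \citet{dorseuil2026} on selected
thresholds. The difficulty then lies in that inequality, whose sharp constant is
due to \citet{massart1990}. Its proof was much shortened by \citet{reeve2024},
the work closest to ours. Reeve uses a reverse martingale with a parameter
$\lambda$, and obtains a suitable $\lambda$ from a saddle point constructed with
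a topological implicit function theorem. \citet{leboudec2026} reports a more
elementary proof; we know that paper only through its abstract and cannot compare
it with ours in detail. Even the sharp inequality, applied directly, bounds each
tail only by $\exp(-2n\eps^2)$, which is in general larger than the exponentials
stated for THORS.

We give a direct proof. We keep Reeve's likelihood ratio, but write down
$\lambda$ explicitly, so that the saddle point is replaced by the one-line lemma
of \citet{hoeffding1963}. We also center the $k$th of $n$ uniform order
statistics at $k/(n+1)$, as in \citet{pyke1959} and \citet{brunk1962}. This
leaves a spare factor $1/(1+\lambda)$, which supplies the stated constants. No
distribution or moment of an order statistic is computed, and no martingale
theory is needed.

Section~2 fixes the notation and Section~3 states the bounds. Section~4 gives a
numerical comparison and two examples that mark the limits of the statement.
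Section~5 concludes, and the proofs are in the Appendix.

\section{The THORS Classifier}

We regard the trained score function and the class sizes $n_0,n_1\ge1$ of the
validation set as fixed, and put $n_v=n_0+n_1$. The validation scores are
independent, and those of class $j$, written $T^j_1,\dots,T^j_{n_j}$, have a
continuous distribution function $F_j$. All probabilities refer to these scores.

\subsection{Expected Cost}

With threshold $c$, an instance is labeled 1 if its score exceeds $c$, and 0
otherwise. The false positive and false negative rates are $\alpha_0=1-F_0(c)$
and $\alpha_1=F_1(c)$. A false negative costs $A>0$, a false positive costs
$\beta A$ with $0<\beta<1$, and class $j$ has probability $\pi_j$. The expected
cost on $n_{te}$ test instances is therefore
\[
C=w_0\alpha_0+w_1\alpha_1,\qquad
w_0=n_{te}A\beta\pi_0,\qquad w_1=n_{te}A\pi_1 .
\]

\subsection{Selected Threshold}

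Let $k_j$ be the number of class $j$ validation scores that are at most $c$. The
numbers of validation errors in the two classes are $r_0=n_0-k_0$ and $r_1=k_1$.
THORS takes as its threshold $c^*$ a validation score that minimizes
$r_1+\beta r_0$. For $\eps>0$, the cost interval is built from
\[
C_1=\sum_{j=0}^1 w_j\frac{r_j}{n_j+1},\qquad
C_2=\sum_{j=0}^1 w_j\frac{r_j+1}{n_j+1},\qquad
C_\eps=(w_0+w_1)\eps .
\]
Note that $C$, $C_1$ and $C_2$ are functions of the threshold.

\section{Properties}

\subsection{Uniform Bounds of the Expected Cost}

Our first theorem holds for all thresholds simultaneously, so the way in which
$c^*$ is selected plays no role.

\begin{theorem}\label{thm:uniform}
Let $\eps>0$ and $q_j=2(n_j+1)\eps^2+2\eps$. Each of the events
\[
\{C\ge C_1-C_\eps\text{ for all }c\},\qquad
\{C\le C_2+C_\eps\text{ for all }c\}
\]
has probability at least $1-e^{-q_0}-e^{-q_1}$.
\end{theorem}

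\subsection{Bounds in the Published Form}

Tian and Zhang express their bounds through the exponentials
\[
h_j(\rho)=\exp\Big\{-2n_j\Big(\eps+\frac{\rho}{n_j(n_j+1)}\Big)^2\Big\},
\qquad 0\le\rho\le n_j .
\]
Comparing these numbers with $e^{-q_j}$ gives the following result.

\begin{theorem}\label{thm:published}
Let the threshold be $c^*$, or any other threshold chosen from the validation
set. For all $\eps>0$, $n_{te}\ge1$ and $\rho_j\in[0,n_j]$,
\begin{align}
P(C_1-C_\eps\le C\le C_2+C_\eps)
 &\ge 1-n_{te}\sum_{j=0}^1\big[h_j(\rho_j)+h_j(n_j-\rho_j)\big],\label{eq:two}\\
P(C\le C_2+C_\eps)
 &\ge 1-\max\{n_{te},\sqrt e\,\}\sum_{j=0}^1 h_j(\rho_j).\label{eq:one}
\end{align}
Moreover, $n_{te}$ may be replaced by $1$ on both right-hand sides.
\end{theorem}

Theorem~5 of \citet{tian2018thors} is the case in which $\rho_j$ is the observed
value of $r_j$. Since every $\rho_j$ is allowed, it does not matter which values
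were observed. Inequality \eqref{eq:two} is exactly their two-sided bound, and
\eqref{eq:one} is exactly their one-sided bound whenever $n_{te}\ge2$. For
$n_{te}=1$ they have $1$ in place of $\sqrt e$, and Section~\ref{sec:noise} shows
that this version is false.

Every $h_j$ is at most $\exp(-\kappa\eps^2n_v)$, where
$\kappa=2\min(n_0,n_1)/n_v$. Both probabilities are therefore
$1-O(\exp\{-\kappa\eps^2n_v\})$. The original statement abbreviates this rate by
omitting $\kappa$. The constant has to be understood there too, since for fixed
$\eps$ the exact order of $h_j$ is $\exp(-2n_j\eps^2)$.

\section{Case Studies}

Nothing in this section is used in the proofs.

\subsection{Scania Trucks Sample Sizes}

The first experiment of \citet{tian2018thors} has $n_v=24{,}000$,
$n_{te}=12{,}000$ and a class ratio of 59:1, so we take $n_0=23{,}600$ and
$n_1=400$. For a 95\% upper bound, the published inequality requires
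$\eps>0.12$, whatever the error counts. In Theorem~\ref{thm:uniform}, the choice
$\eps=0.06$ gives $q_1>3$ and $q_0>170$, which is enough. The margin $C_\eps$ is
thus halved.

\subsection{Uninformative Scores}\label{sec:noise}

Let $F_0=F_1$ be uniform on $[0,1]$, let $\pi_0=\pi_1=1/2$, $n_1=2$ and
$\beta=3/n_0$, and let $n_0\to\infty$. (The statement imposes no relation between
$n_j$ and $\pi_j$.) Write $V_1<V_2$ for the two class 1 scores. THORS maximizes
$k_0/n_0-k_1/3$. Almost surely, the class 0 scores become dense and
$k_0/n_0\to c$ uniformly in $c\in[0,1]$. Hence
\[
c^*-\frac{k_1+1}{3}\longrightarrow
Z=\max\Big\{V_1-\frac13,\;V_2-\frac23,\;0\Big\}.
\]
Since $w_0/w_1\to0$, the ratio $(C-C_2)/(w_0+w_1)$ has the same limit. We have
$P(Z\le z)=(2/3+z)^2-1/9$ for $0\le z\le1/3$. The selected $k_1$ is eventually
$2$ when $Z=0$, which has probability $1/3$, and is eventually at most $1$
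otherwise.

Take $\eps=0.01$. Then $P(C>C_2+C_\eps)\to P(Z>\eps)>0.65$, whereas
$h_1(2)<0.63$ and $h_0\to0$ uniformly. So the published one-sided bound fails for
$n_{te}=1$ at the error count $r_1=2$.

The example also shows that two companion statements in \citet{tian2018thors}
fail for THORS. Their Theorem~2, from which their Theorem~5 is derived, gives
$P(\alpha_1\le1/4)\ge1/16$ when $k_1\le1$. Here $\alpha_1=c^*$ and
$\liminf c^*\ge1/3$, so this probability tends to $0$. Their Theorem~3, with its
parameter $t$ set to $n_{te}^{1/4}$, gives $C\le C_2+O(n_{te}^{3/4})$ with
probability tending to $1$ as $n_{te}\to\infty$. But for a fixed large $n_0$ the
event $C>C_2+C_\eps$ has probability above $0.65$ for every $n_{te}$, and
$C_\eps$ is proportional to $n_{te}$.

\subsection{Conditioning on the Ranks}

The probability in \eqref{eq:two} cannot be read as conditional on the selected
ranks. Let $n_0=n_1=n$ be a multiple of $4$ and let $\pi_0=\pi_1=\beta=1/2$. Let
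class 0 scores be uniform on $[0,1]$. Let class 1 scores be uniform on $[-1,0]$
with probability $1/8$, and uniform on $[1,2]$ otherwise. THORS selects
$(k_0,k_1)=(n,n/4)$ precisely when $n/4$ scores are negative, and $c^*$ is then
the largest class 0 score. Given this event, $C/w_1\to1/8$ in probability as
$n\to\infty$, while $(C_1-C_\eps)/w_1\to1/4-3\eps/2$. For $\eps<1/12$ the
conditional coverage tends to $0$, although the right-hand side of
\eqref{eq:two} tends to $1$.

\section{Discussion}

The cost guarantee for THORS follows from one inequality for uniform order
statistics, Lemma~\ref{lem:band} in the Appendix. That inequality accounts for
the selection of the threshold and removes the factor $n_{te}$. Its case $m=n$ is
the sharp one-sided inequality of \citet{massart1990}, in the unrestricted form
of \citet{reeve2024}, so the same proof gives that result as well.

Our margin does not shrink when the error rates are small. The local bounds of
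\citet{reeve2024} do adapt to the variance, and it would be useful to know
whether an equally explicit choice of $\lambda$ yields cost intervals of that
kind.

\begin{thebibliography}{99}

\bibitem[Brunk(1962)]{brunk1962}
Brunk, H.~D. (1962). On the range of the difference between hypothetical
distribution function and Pyke's modified empirical distribution function.
\emph{Ann. Math. Statist.} \textbf{33} 525--532.

\bibitem[Domingos(1999)]{domingos1999metacost}
Domingos, P. (1999). MetaCost: A general method for making classifiers
cost-sensitive. In \emph{Proceedings of KDD 1999}.

\bibitem[Dorseuil et~al.(2026)]{dorseuil2026}
Dorseuil, V., Annamalai, M.~S.~M.~S., Atif, J., Capp\'e, O. and Papernot, N.
(2026). Reliable estimation of differential privacy under selection bias.
arXiv:2610.27021.

\bibitem[Dvoretzky et~al.(1956)]{dkw1956}
Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956). Asymptotic minimax character
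of the sample distribution function and of the classical multinomial estimator.
\emph{Ann. Math. Statist.} \textbf{27} 642--669.

\bibitem[Elkan(2001)]{elkan2001foundations}
Elkan, C. (2001). The foundations of cost-sensitive learning. In
\emph{Proceedings of IJCAI 2001}.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. \emph{J. Amer. Statist. Assoc.} \textbf{58} 13--30.

\bibitem[Le~Boudec(2026)]{leboudec2026}
Le~Boudec, J.-Y. (2026). An elementary proof of the
Dvoretzky--Kiefer--Wolfowitz--Massart inequality. arXiv:2607.04387.

\bibitem[Massart(1990)]{massart1990}
Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz
inequality. \emph{Ann. Probab.} \textbf{18} 1269--1283.

\bibitem[Pyke(1959)]{pyke1959}
Pyke, R. (1959). The supremum and infimum of the Poisson process.
\emph{Ann. Math. Statist.} \textbf{30} 568--576.

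\bibitem[Reeve(2024)]{reeve2024}
Reeve, H.~W.~J. (2024). A short proof of the
Dvoretzky--Kiefer--Wolfowitz--Massart inequality. arXiv:2403.16651.

\bibitem[Sheng and Ling(2006)]{sheng2006thresholding}
Sheng, V.~S. and Ling, C.~X. (2006). Thresholding for making classifiers
cost-sensitive. In \emph{Proceedings of AAAI 2006}.

\bibitem[Tian and Zhang(2018)]{tian2018thors}
Tian, Y. and Zhang, W. (2018). THORS: An efficient approach for making
classifiers cost-sensitive. arXiv:1811.02814.

\bibitem[Tong et~al.(2018)]{tong2018neyman}
Tong, X., Feng, Y. and Li, J.~J. (2018). Neyman--Pearson classification
algorithms and NP receiver operating characteristics. \emph{Science Advances}
\textbf{4} eaao1659.

\end{thebibliography}

\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Proof of Theorem 1}

We use two lemmas. The first takes the place of the saddle point in Lemma~3 of
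\citet{reeve2024}. In the second, the likelihood ratio is Reeve's martingale up
to normalization, and splitting at the last crossing is the classical device
behind the maximal inequalities of Ville and Doob.

\begin{lemma}\label{lem:lambda}
For every $\eps>0$ there is $\lambda>0$ such that
\begin{equation}\label{eq:lambda}
(t+\eps)\log(1+\lambda/t)\ge\log(1+\lambda)+2\eps^2\qquad\text{for all }t>0.
\end{equation}
In particular, taking $t=1$, we have $1+\lambda\ge e^{2\eps}$.
\end{lemma}

\begin{proof}[Proof of Lemma 1]
Let $b(u)=u/(e^u-1)$ for $u>0$. Since $1-e^{-u}<u$ and $\tanh(u/2)<u/2$,
\[
b'(u)=\frac{e^u-1-ue^u}{(e^u-1)^2}<0,\qquad
b''(u)=\frac{e^u\,[u(e^u+1)-2(e^u-1)]}{(e^u-1)^3}>0.
\]
Choose $\lambda=-\eps/b'(4\eps)$, so that the convex function
$\eps u+\lambda b(u)$ is smallest at $u=4\eps$, and put
$p=\lambda/(e^{4\eps}-1)$. With $u=\log(1+\lambda/t)$,
\[
(t+\eps)u=\eps u+\lambda b(u)\ge4\eps^2+4\eps p\ge2\eps^2+\log(1+\lambda).
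\]
The last step is Hoeffding's lemma. Indeed, on $x\ge0$ the function
$\phi(x)=\log(1+p(e^x-1))$ has $\phi(0)=0$, $\phi'(0)=p$ and
$\phi''=\phi'(1-\phi')\le1/4$, so
$\log(1+\lambda)=\phi(4\eps)\le4\eps p+2\eps^2$.
\end{proof}

\begin{lemma}\label{lem:band}
Let $U_{(1)}\le\dots\le U_{(n)}$ be the order statistics of $n$ independent
uniform variables on $[0,1]$. For $m\ge n$ and $\eps>0$,
\[
P\big(U_{(k)}\le k/m-\eps\text{ for some }1\le k\le n\big)
\le\exp\{-2m\eps^2-2(m-n)\eps\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma 2]
Put $t_k=k/m-\eps$. Indices with $t_k\le0$ contribute a null event and are
ignored. Let $E_k$ be the set of $u\in[0,1]^n$ for which $k$ is the largest index
with $u_{(k)}\le t_k$. These sets partition the event in question. On $E_k$
exactly $k$ coordinates lie in $[0,t_k]$, because $u_{(k+1)}>t_{k+1}>t_k$ if
$k<n$. The conditions $u_{(l)}>t_l$ for $l>k$ involve only the other coordinates.
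Thus $E_k$ is a disjoint union of sets which, up to the order of the coordinates,
have the form $[0,t_k]^k\times B$ with $B\subset(t_k,1]^{n-k}$.

Let $\mu$ be Lebesgue measure on $[0,1]$ plus an atom at $0$ of mass $\lambda$,
taken from Lemma~\ref{lem:lambda}. The atom multiplies the mass of $[0,t_k]$ by
$1+\lambda/t_k$ and changes nothing on $(t_k,1]$. Since $k=m(t_k+\eps)$,
inequality \eqref{eq:lambda} gives
\[
(1+\lambda)^n\ge\sum_k\mu^{\otimes n}(E_k)
=\sum_k\Big(1+\frac{\lambda}{t_k}\Big)^kP(E_k)
\ge(1+\lambda)^me^{2m\eps^2}\sum_kP(E_k).
\]
The claim now follows from $1+\lambda\ge e^{2\eps}$.
\end{proof}

\begin{proof}[Proof of the theorem]
Fix a class $j$, write $n,r,\alpha$ for $n_j,r_j,\alpha_j$, and put $m=n+1$. Let
$U_i=F_1(T^1_i)$ if $j=1$, and $U_i=1-F_0(T^0_i)$ if $j=0$. These variables are
independent and uniform. Whatever the threshold, the $r$ misclassified instances
have $U_i\le\alpha$ and the others have $U_i\ge\alpha$. This gives the bracket
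used by Tian and Zhang,
\[
U_{(r)}\le\alpha\le U_{(r+1)},\qquad\text{where }U_{(0)}=0,\ U_{(m)}=1.
\]
By Lemma~\ref{lem:band}, with probability at least $1-e^{-q_j}$ we have
$U_{(k)}\ge k/m-\eps$ for all $0\le k\le m$, and hence $\alpha\ge r/m-\eps$ for
all $c$. By the same lemma applied to the variables $1-U_i$, with probability at
least $1-e^{-q_j}$ we have $U_{(k)}\le k/m+\eps$ for all $0\le k\le m$, and hence
$\alpha\le(r+1)/m+\eps$ for all $c$. In each case, take a union bound over the
two classes, multiply by $w_j$ and add.
\end{proof}

\subsection*{Proof of Theorem 2}

\begin{proof}
Only constants remain to be compared. Drop the index $j$, and put $m=n+1$ and
$x=\eps+1/m$. Then $h(\rho)\ge e^{-2nx^2}$ and
\[
q=2nx^2-2x(1-x)\ge2nx^2-\tfrac12 .
\]
So $e^{-q}\le\sqrt e\,h(\rho)$ for every $\rho\in[0,n]$. By
Theorem~\ref{thm:uniform}, both bounds hold with the factor $\sqrt e<2$ in front
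of the sum. This proves \eqref{eq:one}, and also \eqref{eq:two} for $n_{te}\ge2$.

It remains to obtain \eqref{eq:two} with the factor $1$. Put
$s=\sqrt{2n}\,(\eps+\frac1{2m})$ and
$d=\sqrt{2n}\,|\frac{\rho}{nm}-\frac1{2m}|$, so that $0\le d\le s$ and
\[
h(\rho)+h(n-\rho)=e^{-(s+d)^2}+e^{-(s-d)^2}=2e^{-s^2-d^2}\cosh(2sd).
\]
The logarithmic derivative in $d$ is $2s\tanh(2sd)-2d$. It is concave on $[0,s]$
and vanishes at $0$, so once negative it stays negative. The minimum over
$d\in[0,s]$ is therefore attained at an endpoint, and is at least
$\min\{2e^{-s^2},1\}$. Finally,
\[
s^2=\frac{nq+n/(2m)}{n+1}\le\max\Big\{q,\frac12\Big\}
\qquad\text{and}\qquad 2e^{-1/2}>1,
\]
so $h(\rho)+h(n-\rho)\ge\min\{2e^{-q},1\}$. The sum in \eqref{eq:two} is thus at
least $\min\{2e^{-q_0}+2e^{-q_1},1\}$, which bounds the failure probability by
Theorem~\ref{thm:uniform}.
\end{proof}

\end{document}
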